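# A Short Proof that Subsumption in Nominal Safe $\mathcal{ELO}_\bot$ under Rational Closure is Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casini, Straccia and Meyer showed that subsumption under Rational Closure (RC) in nominal safe $\mathcal{ELO}_\bot$, with nominals read as sets ("defeasible nominals"), can be decided in polynomial time by classical $\mathcal{EL}_\bot$ subsumption tests. Their proof rests on the correctness of an earlier procedure for $\mathcal{ALC}$.

We prove the theorem directly from the definition of RC, with the same cubic bound on the number of tests. The procedure has one rule, its correctness proof takes about a page, and the only imported result is the tractability of classical $\mathcal{EL}_\bot$. The same rule gives a polynomial time procedure when safe nominals denote singletons. That case needs its own argument because, contrary to a statement in the original paper, the two readings can assign different ranks.

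## 1 Introduction

Ontologies written in Description Logics (DLs) often need general statements that admit exceptions.

**Example 1.** Penguins are birds, and nothing both flies and is grounded. Birds typically fly, whereas penguins are typically grounded. □

Read classically, these statements leave no room for penguins. *Rational Closure* (RC) [12] avoids this by ranking concepts according to how exceptional they are.

The main theorem of Casini, Straccia and Meyer [5] is that RC is tractable for nominal safe $\mathcal{ELO}_\bot$ with defeasible nominals, using a classical $\mathcal{EL}_\bot$ reasoner as a black box. They prove it by simulating a procedure for $\mathcal{ALC}$, whose correctness they import (see [3]). That procedure nests two fixed-point computations. The inner one ranks the axioms, and the outer one makes the axioms of infinite rank strict and starts again.

We instead let a single classical TBox grow, with one marker concept for each level of typicality. The last marker is $\top$, so an axiom that reaches the last level becomes strict by the same rule that handles every other level. Our contributions are the following.

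1. We give a self-contained proof of the theorem of [5] (Theorem 4). It needs no procedure for $\mathcal{ALC}$, no finite model property and no separate stage for infinite ranks.
2. We reuse its two lemmas for safe nominals that denote singletons. Subsumption under RC is again polynomial (Theorem 6). The two readings have the same safe strict consequences, provided the ontology has a ranked model with singleton nominals (Proposition 7).

Section 2 fixes the definitions, Section 3 treats $\mathcal{EL}_\bot$, and Section 4 adds nominals. Sections 5 and 6 discuss earlier work and conclude. Appendix A contains the whole correctness proof for Theorem 4. Appendix B is needed only for singleton nominals.

## 2 Preliminaries

### 2.1 The DLs $\mathcal{EL}_\bot$ and nominal safe $\mathcal{ELO}_\bot$

**Syntax.** $\mathcal{EL}_\bot$ concepts are built from atomic concepts $A$, $\top$ and $\bot$ using $C\sqcap D$ and $\exists r.C$. The DL $\mathcal{ALC}$ adds negation, and $\mathcal{ELO}_\bot$ instead adds a *nominal* $\{a\}$ for each of finitely many individuals $a$. A TBox is a finite set of inclusions (GCIs) $C\sqsubseteq D$.

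The *safe* concepts are given by
$$G ::= A\mid\top\mid\bot\mid G\sqcap G\mid\exists r.G\mid\exists r.\{a\}.$$
A concept is *n-safe* if it is safe or a nominal. An axiom is *safe* if its left side is n-safe and its right side is safe. A set of safe axioms is *nominal safe*.

**Semantics.** Interpretations $\mathcal I$ and classical entailment $\models$ are as usual; nominals are postponed to Section 4. A concept $X$ is *$\mathcal S$-satisfiable*, for a TBox $\mathcal S$, if $\mathcal S\not\models X\sqsubseteq\bot$. Whether $\mathcal S\models C\sqsubseteq D$ holds in $\mathcal{EL}_\bot$ is decidable in polynomial time [1].

In a disjoint union of interpretations, each object satisfies the same $\mathcal{ALC}$ concepts as in its own part, by induction on concepts. Hence a disjoint union of models of an $\mathcal{EL}_\bot$ TBox is again a model.

### 2.2 Rational Closure

We use Definitions 1–5 of [5], presenting modular orders by their height functions.

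An *ontology* $\mathcal K=\langle\mathcal T,\mathcal D\rangle$ consists of a TBox $\mathcal T$ and a finite set $\mathcal D$ of *defeasible GCIs* $E\rightsquigarrow F$, read "typical $E$s are $F$s". We call $E$ the *antecedent*.

A *ranked interpretation* $R=(\mathcal I,h)$ gives each object $x$ of $\mathcal I$ a *height* $h(x)\in\mathbb N$. Let $h_R(X)$ be the least height of an instance of $X$, or $\infty$ if there is none. The instances of that height are the *minimal* instances of $X$. Then $R$ satisfies $E\rightsquigarrow F$ if all minimal instances of $E$ are in $F$. It is a *ranked model* of $\mathcal K$ if it satisfies $\mathcal T$ and $\mathcal D$.

A concept $X$, possibly with negation, is *exceptional* for $\mathcal K$ if no ranked model of $\mathcal K$ has an instance of $X$ among its lowest objects. Since a constant may be subtracted from all heights, this says that no ranked model has $h_R(X)=0$. Put
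$$\mathcal D^0=\mathcal D,\qquad \mathcal K^i=\langle\mathcal T,\mathcal D^i\rangle,\qquad \mathcal D^{i+1}=\{E\rightsquigarrow F\in\mathcal D^i\mid E\text{ is exceptional for }\mathcal K^i\}.$$
The *rank* $r_{\mathcal K}(X)$ is the least $i$ such that $X$ is not exceptional for $\mathcal K^i$, or $\infty$ if there is none.

**Definition 1.** $C\rightsquigarrow D$ is in the RC of $\mathcal K$ if $r_{\mathcal K}(C)=\infty$ or $r_{\mathcal K}(C\sqcap D)<r_{\mathcal K}(C\sqcap\neg D)$. A GCI $C\sqsubseteq D$ is in the RC of $\mathcal K$ if $r_{\mathcal K}(C\sqcap\neg D)=\infty$. □

The rank of $C$ is the smaller of the ranks of $C\sqcap D$ and $C\sqcap\neg D$. So the condition for $C\rightsquigarrow D$ can be written as
$$r_{\mathcal K}(C)=\infty\quad\text{or}\quad r_{\mathcal K}(C)<r_{\mathcal K}(C\sqcap\neg D).\tag{1}$$

## 3 Rational Closure in $\mathcal{EL}_\bot$

### 3.1 A Decision Procedure with One Rule

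Let $n=|\mathcal D|$. Take new atomic concepts $\delta_0,\dots,\delta_{n-1}$ and put $\delta_n=\top$. Informally, $\delta_i$ marks the objects of level at most $i$. For a TBox $\mathcal S$ and a concept $X$, define
$$\rho_{\mathcal S}(X)=\min\{i\le n\mid X\sqcap\delta_i\text{ is }\mathcal S\text{-satisfiable}\},\qquad\min\emptyset=\infty.$$
The procedure enforces each defeasible GCI at the first level where its antecedent is still possible.

> **Procedure** $\mathtt{Saturate}(\mathcal S_0,\mathcal D)$
>
> 1. Set $\mathcal S:=\mathcal S_0$.
> 2. While some $E\rightsquigarrow F\in\mathcal D$ has $i=\rho_{\mathcal S}(E)<\infty$ and the GCI $E\sqcap\delta_i\sqsubseteq F$ is not in $\mathcal S$, add this GCI to $\mathcal S$.
> 3. Return $\mathcal S$.

The choices may be made in any order. There are at most $n(n+1)$ GCIs to add, so the procedure stops.

**Example 2.** Example 1 has $\mathcal T=\{P\sqsubseteq B,\ F\sqcap G\sqsubseteq\bot\}$ and $\mathcal D=\{B\rightsquigarrow F,\ P\rightsquigarrow G\}$. Starting from $\mathcal T$, we add $B\sqcap\delta_0\sqsubseteq F$ and $P\sqcap\delta_0\sqsubseteq G$. Now $P\sqcap\delta_0$ is unsatisfiable, so we add $P\sqcap\delta_1\sqsubseteq G$ and stop, with $\rho_{\mathcal S}(B)=0$ and $\rho_{\mathcal S}(P)=1$.

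If $\mathcal T$ also contained $P\sqsubseteq F$, we would go on to add $P\sqcap\top\sqsubseteq G$ and obtain $\rho_{\mathcal S}(P)=\infty$. □

Two lemmas pass between ranked models and classical models of the output.

**Lemma 1.** *Let $R=(\mathcal I,h)$ satisfy $\mathcal D$. The new atoms can be interpreted in $\mathcal I$ so that*

- *(a) every object $x$ is in $\delta_{\min(h(x),n)}$;*
- *(b) if $\mathcal I\models\mathcal S_0$, then $\mathcal I\models\mathtt{Saturate}(\mathcal S_0,\mathcal D)$.*

**Lemma 2.** *Let $\mathcal I$ be a model of $\mathcal S=\mathtt{Saturate}(\mathcal S_0,\mathcal D)$ in which every $\mathcal S$-satisfiable concept $E\sqcap\delta_i$, with $E$ an antecedent, has an instance. Put $h(x)=\min\{i\mid x\in\delta_i^{\mathcal I}\}$. Then $(\mathcal I,h)$ satisfies $\mathcal D$.*

Together they show that the procedure computes ranks.

**Proposition 3.** *Let $\mathcal K=\langle\mathcal T,\mathcal D\rangle$ be an $\mathcal{EL}_\bot$ ontology and $\mathcal S=\mathtt{Saturate}(\mathcal T,\mathcal D)$. For all $\mathcal{ALC}$ concepts $X,C,D$ without the new atoms:*

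1. *$r_{\mathcal K}(X)=\rho_{\mathcal S}(X)$;*
2. *$C\rightsquigarrow D$ is in the RC of $\mathcal K$ iff $\rho_{\mathcal S}(C)=\infty$ or $\mathcal S\models C\sqcap\delta_{\rho_{\mathcal S}(C)}\sqsubseteq D$;*
3. *$C\sqsubseteq D$ is in the RC of $\mathcal K$ iff $\mathcal S\models C\sqsubseteq D$.*

### 3.2 Computational Complexity

The loop condition is evaluated at most $n(n+1)+1$ times. As $\mathcal S$ grows, $\rho_{\mathcal S}(E)$ cannot decrease, so each search for it resumes at its previous value.

A test answering "unsatisfiable" advances one of these $n$ searches, which happens at most $n(n+1)$ times in total. At most $n$ tests per evaluation answer "satisfiable". Thus $\mathtt{Saturate}$ makes $O(n^3)$ tests.

By Proposition 3, each $\mathcal{EL}_\bot$ query then takes at most $n+2$ tests. All tests are classical $\mathcal{EL}_\bot$ subsumption problems of polynomial size, so the total time is polynomial.

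## 4 Rational Closure for Nominal Safe $\mathcal{ELO}_\bot$

**Defeasible nominals.** In the semantics adopted in [5, Section 5], a nominal, written there $\langle a\rangle$, denotes an arbitrary set of objects. We call this the *defeasible reading*. A nominal is then, by definition, interpreted just like an atomic concept. Section 3 therefore applies unchanged and gives the main theorem.

**Theorem 4.** *Subsumption under RC, defeasible or strict, is decidable in polynomial time for $\mathcal{EL}_\bot$ and for nominal safe $\mathcal{ELO}_\bot$ with defeasible nominals. It takes $O(|\mathcal D|^3)$ classical $\mathcal{EL}_\bot$ subsumption tests that do not depend on the query, and at most $|\mathcal D|+2$ further tests per query.* □

**Singleton nominals.** A *singleton* interpretation is one in which every nominal has exactly one instance. The *singleton reading* applies the definitions of Section 2.2 to these interpretations only.

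Proposition 20 of [5] (arXiv numbering) states that, over a nominal safe ontology, both readings give an n-safe concept the same rank. This is not so.

**Example 3.** Let $\mathcal T=\{\{a\}\sqsubseteq\exists r.\{a\},\ B\sqcap\exists r.B\sqsubseteq\bot\}$ and $\mathcal D=\{\top\rightsquigarrow B\}$.

In a singleton ranked model, $a$ is its own $r$-successor. It is therefore outside $B$, and so it is not a lowest object. Hence $\{a\}$ does not have rank $0$. Such models exist: put $a$ at height $1$ and an isolated instance of $B$ at height $0$.

Under the defeasible reading, take objects $x,y$ of heights $0,1$, both in $\{a\}$, with $B=\{x\}$ and $r=\{(x,y),(y,y)\}$. This is a ranked model, so $\{a\}$ has rank $0$. □

We therefore treat singletons directly. From now on, $\mathcal S\models\alpha$, $\mathcal S$-satisfiability and $\mathtt{Saturate}$ always treat nominals as atomic concepts, so all tests remain $\mathcal{EL}_\bot$ tests.

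Let $\mathcal K$ be nominal safe, $C$ n-safe and $D$ safe. To decide whether $C\sqcap\neg D$ is exceptional, we name a witness and place it at level $0$.

1. Replace each $\{a\}\rightsquigarrow F$ by $\{a\}\sqsubseteq F$. The result $\langle\mathcal T',\mathcal D'\rangle$ has the same singleton ranked models as $\mathcal K$.
2. If $C$ is a nominal, let $c$ be its individual. Otherwise take a new individual $c$ and add $\{c\}\sqsubseteq C$ to $\mathcal T'$.
3. Compute $\mathcal S=\mathtt{Saturate}(\mathcal T'\cup\{\{c\}\sqsubseteq\delta_0\},\mathcal D')$.

**Proposition 5.** *Under the singleton reading, $C\sqcap\neg D$ is exceptional for $\mathcal K$ iff $\mathcal S\models\{c\}\sqsubseteq D$ or $\mathcal S\models\{a\}\sqsubseteq\bot$ for some individual $a$.*

Taking $D=\bot$ decides whether $C$ is exceptional. The sequence $\mathcal D^i$ is constant from $i=n$ on, so $O(n^2)$ such checks compute all $\mathcal K^i$. At most $2(n+1)$ more give $r_{\mathcal K}(C)$ and $r_{\mathcal K}(C\sqcap\neg D)$. By Definition 1 and (1), we obtain the following.

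**Theorem 6.** *Under the singleton reading, whether a safe axiom is in the RC of a nominal safe $\mathcal{ELO}_\bot$ ontology is decidable in polynomial time by classical $\mathcal{EL}_\bot$ subsumption tests.* □

The justification in [5] for defeasible nominals is that they leave strict knowledge unchanged. This holds under a consistency assumption. Write $\mathcal D_\infty=\mathcal D^n$ for the axioms of infinite rank, and put $\mathcal T^*=\mathcal T\cup\{E\sqsubseteq F\mid E\rightsquigarrow F\in\mathcal D_\infty\}$.

**Proposition 7.** *Let $\mathcal K$ be nominal safe and have a singleton ranked model. Then both readings give the same $\mathcal D_\infty$. Under either reading, a safe GCI is in the RC of $\mathcal K$ iff it holds in all singleton models of $\mathcal T^*$.*

The assumption cannot be dropped, since $\{a\}\sqsubseteq\bot$ has models under the defeasible reading only.

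## 5 Related Work

The closest work is [5], from which we take the axioms $E\sqcap\delta\sqsubseteq F$. There, each level has its own TBox, used to simulate an $\mathcal{ALC}$ test. The link between those tests and the semantics comes from the work of Britz et al. (see [3]), which uses a finite model property and a union of all ranked models over a countable domain. The recent procedures for DL-Lite in [4] keep the nested ranking loops. In our proof all levels share one TBox, so a model of that TBox already carries its heights.

Several ingredients are known.

- The description of rank as least height goes back to Lehmann and Magidor [12] and Pearl [13]. For DLs it appears in [3, 8], and unions of ranked models are used in [3, 5].
- Bounding the number of levels, and encoding preferential models in a classical DL, are techniques of Giordano et al. [6, 7].
- Lemma 8 in Appendix B is the canonical model argument for safe nominals of Kazakov, Krötzsch and Simančík [10]. We include its proof for completeness.

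What we add is the single saturation rule with last marker $\top$, and the direct proof that it permits.

Giordano and Theseider Dupré [9] compute RC in polynomial time for a richer logic with singleton nominals, using a dedicated Datalog calculus rather than a black box. With singleton nominals the ranks need not be realised in any one model [9], and Bonatti [2] shows that RC runs into obstacles whenever models are not closed under disjoint unions. Accordingly, Theorem 6 concerns Definition 1 only. It makes no claim about the KLM postulates [11] or about the minimal-model semantics for individuals in [5, Appendix B].

## 6 Conclusions

**Contribution.** The tractability theorem of [5] follows from one saturation rule, two short lemmas and a shift of heights. The same lemmas handle safe singleton nominals. The inheritance-based closure of [5, Section 4] is a separate construction that calls RC as a subroutine. It can call our procedure instead, and we have not revisited its other steps.

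**Future Work.** The TBox in $\mathtt{Saturate}$ only grows, which suggests an implementation on an incremental reasoner. We have not tested this.

## Appendix A: Proofs for the Main Theorem

**Proof of Lemma 1.** Let $g(x)$ be the number of axioms $E\rightsquigarrow F\in\mathcal D$ with $h_R(E)<h(x)$, where axioms with the same value $h_R(E)$ are counted only once. Then $g(x)\le\min(h(x),n)$. Put $\delta_i^{\mathcal I}=\{x\mid g(x)\le i\}$. This agrees with $\delta_n=\top$ and gives (a).

For (b), suppose that $\mathcal I$ satisfies the current $\mathcal S$, and that $E\sqcap\delta_i\sqsubseteq F$ is added, with $i=\rho_{\mathcal S}(E)$. Let $x$ be an instance of $E\sqcap\delta_i$, and $y$ a minimal instance of $E$.

If $h(y)<h(x)$, then every value counted for $y$ is counted for $x$, while $h_R(E)=h(y)$ is counted for $x$ only. So $g(y)<g(x)\le i$. But $y$ is an instance of $E\sqcap\delta_{g(y)}$, contradicting $i=\rho_{\mathcal S}(E)$. Hence $x$ is a minimal instance of $E$, and so it is in $F$. Thus $\mathcal I$ satisfies each added GCI. □

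**Proof of Lemma 2.** Let $E\rightsquigarrow F\in\mathcal D$, let $x$ be a minimal instance of $E$, and put $i=\rho_{\mathcal S}(E)$. Since $x$ is in $E\sqcap\delta_{h(x)}$, we have $i\le h(x)$. By hypothesis $E\sqcap\delta_i$ has an instance. Its height is at most $i$, so minimality gives $h(x)=i$. As the procedure has stopped, $E\sqcap\delta_i\sqsubseteq F$ is in $\mathcal S$. Hence $x$ is in $F$. □

**Proof of Proposition 3.** Write $\rho=\rho_{\mathcal S}$. Lemma 1, applied to a minimal instance of $X$, gives
$$\rho(X)\le h_R(X)\quad\text{for every ranked model }R\text{ of }\mathcal K.\tag{2}$$
If $\mathcal S$ has no model, then by Lemma 1 $\mathcal K$ has no ranked model, and both sides of item 1 are $\infty$.

Otherwise choose, for each $\mathcal S$-satisfiable concept, a model of $\mathcal S$ in which it has an instance. Lemma 2 turns the disjoint union of these models into a ranked model $U$ of $\mathcal K$. In $U$, the concept $X\sqcap\delta_i$ has an instance exactly when it is $\mathcal S$-satisfiable. Hence $h_U(X)=\rho(X)$ for all $X$.

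For $i\in\mathbb N$ let $\mathcal E^i=\{E\rightsquigarrow F\in\mathcal D\mid\rho(E)\ge i\}$. We claim that
$$X\text{ is not exceptional for }\langle\mathcal T,\mathcal E^i\rangle\iff\rho(X)\le i.\tag{3}$$

($\Leftarrow$) Replace each height $h$ in $U$ by $\max(h-i,0)$. All instances of antecedents of $\mathcal E^i$ had height at least $i$, so their relative order is unchanged. The result is a ranked model of $\langle\mathcal T,\mathcal E^i\rangle$ in which $X$ has height $0$.

($\Rightarrow$) Take a ranked model of $\langle\mathcal T,\mathcal E^i\rangle$ in which $X$ has height $0$. Add $i$ to all its heights, and form the disjoint union with $U$. The union satisfies $\mathcal T$. It satisfies $\mathcal E^i$, because a minimal instance in the union is minimal in its own part. Every other $E\rightsquigarrow F\in\mathcal D$ has $h_U(E)<i$, so the minimal instances of $E$ are those of $U$, which are in $F$. The union is thus a ranked model of $\mathcal K$ in which $X$ has height at most $i$, and (2) gives $\rho(X)\le i$.

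Now $\mathcal D^0=\mathcal E^0$, and by (3), $\mathcal D^i=\mathcal E^i$ implies $\mathcal D^{i+1}=\mathcal E^{i+1}$. So, again by (3), $r_{\mathcal K}(X)$ is the least $i$ with $\rho(X)\le i$, or $\infty$ if there is none. This is item 1.

For item 2, use (1) and suppose that $i=\rho(C)$ is finite. The concept $C\sqcap\neg D\sqcap\delta_j$ is $\mathcal S$-unsatisfiable for all $j<i$. Hence $\rho(C\sqcap\neg D)>i$ iff $\mathcal S\models C\sqcap\delta_i\sqsubseteq D$.

For item 3, since $\delta_n=\top$, we have $\rho(C\sqcap\neg D)=\infty$ iff $\mathcal S\models C\sqsubseteq D$. □

## Appendix B: Proofs for Singleton Nominals

The following classical construction (cf. [10]) takes the place of the disjoint union.

**Lemma 8.** *Let $\mathcal S$ be a nominal safe TBox such that $\top$ and all nominals are $\mathcal S$-satisfiable. Then $\mathcal S$ has a singleton model $\mathcal I$ in which each $\mathcal S$-satisfiable n-safe concept $C$ has an instance $x_C$ such that, for all safe $G$,*
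$$x_C\in G^{\mathcal I}\iff\mathcal S\models C\sqsubseteq G.\tag{4}$$

**Proof.** Take distinct objects $x_C$ as the domain, and put
$$\{a\}^{\mathcal I}=\{x_{\{a\}}\},\qquad A^{\mathcal I}=\{x_C\mid\mathcal S\models C\sqsubseteq A\},\qquad r^{\mathcal I}=\{(x_C,x_{C'})\mid\mathcal S\models C\sqsubseteq\exists r.C'\}.$$

We prove (4) by induction on $G$. The cases $A$, $\top$, $\bot$, conjunction and $\exists r.\{a\}$ are immediate. Consider $\exists r.G$ with $G$ safe. If $\mathcal S\models C\sqsubseteq\exists r.G$, then $G$ is $\mathcal S$-satisfiable, and $x_G$ is an $r$-successor of $x_C$ that lies in $G$ by induction. Conversely, an $r$-successor $x_{C'}$ in $G$ gives $\mathcal S\models C\sqsubseteq\exists r.C'$ and, by induction, $\mathcal S\models C'\sqsubseteq G$. So $\mathcal S\models C\sqsubseteq\exists r.G$.

Thus $x_C$ is in $C$, by (4) if $C$ is safe and by definition if $C$ is a nominal. An axiom $G\sqsubseteq G'$ of $\mathcal S$ with $G$ safe holds by (4) and transitivity of subsumption. An axiom $\{a\}\sqsubseteq G'$ holds by (4) for $x_{\{a\}}$. □

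**Proof of Proposition 5.** Suppose a singleton ranked model of $\mathcal K$ has an instance $x$ of $C\sqcap\neg D$ at height $0$. Let $c$ denote $x$, as it already does if $C=\{c\}$. Interpret the new atoms by Lemma 1. Then $\{c\}\sqsubseteq\delta_0$ holds by (a), and so $\mathcal S$ holds by (b). This model refutes all the entailments in the statement.

Conversely, suppose that all those entailments fail. The antecedents of $\mathcal D'$ are safe, so the concepts $E\sqcap\delta_i$ are safe and $\mathcal S$ is nominal safe. Lemma 8 therefore gives a singleton model of $\mathcal S$ that meets the hypothesis of Lemma 2. We obtain a singleton ranked model of $\mathcal K$. In it, $x_{\{c\}}$ has height $0$ and lies in $C$, and by (4) it is not in $D$. □

**Proof of Proposition 7.** First fix either reading. Call $\mathcal E\subseteq\mathcal D$ *void* if its antecedents are empty in all ranked models of $\langle\mathcal T,\mathcal E\rangle$. By induction on $i$, a void set is contained in every $\mathcal D^i$.

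The set $\mathcal D_\infty$ is itself void. Otherwise, take a ranked model of $\mathcal K^n$ in which the least height $k$ of an antecedent of $\mathcal D_\infty$ is finite, and replace $h$ by $\max(h-k,0)$. The result is a ranked model of $\mathcal K^n$ with such an antecedent at height $0$, contradicting $\mathcal D^{n+1}=\mathcal D^n$. So $\mathcal D_\infty$ is the largest void set.

Consequently every ranked model of any $\mathcal K^i$ satisfies $\mathcal T^*$. Conversely, every model of $\mathcal T^*$, with all heights $0$, is a ranked model of $\mathcal K^n$. Hence $C\sqsubseteq D$ is in the RC iff it holds in all models of $\mathcal T^*$ under the fixed reading.

Now compare the readings. A set that is void under the defeasible reading is clearly void under the singleton reading.

For the converse, let $\mathcal E$ be void under the singleton reading. Since $\langle\mathcal T,\mathcal E\rangle$ has a singleton ranked model, no antecedent of $\mathcal E$ is a nominal. So $\mathcal S=\mathtt{Saturate}(\mathcal T,\mathcal E)$ is nominal safe, and by Lemma 1 it has a singleton model. Lemmas 8 and 2 give a singleton ranked model of $\langle\mathcal T,\mathcal E\rangle$ in which every $\mathcal S$-satisfiable antecedent has an instance. As $\mathcal E$ is void, $\rho_{\mathcal S}(E)=\infty$ for all its antecedents $E$. By (2), applied to $\langle\mathcal T,\mathcal E\rangle$, the set $\mathcal E$ is void under the defeasible reading too.

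The readings therefore share $\mathcal D_\infty$ and $\mathcal T^*$. Finally, $\mathcal T^*$ is nominal safe and has a singleton model. By Lemma 8, a safe GCI that fails in some model of $\mathcal T^*$ also fails in a singleton model of $\mathcal T^*$. □
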